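# IDENTIFICATION OF HIDDEN MARKOV PROCESSES FROM THEIR OPTIMAL BINARY PREDICTOR

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, binary prediction, failure probability, identifiability, iterated function systems

## Abstract

The optimal predictor of a binary process reports only which symbol is the more likely one. We ask whether it determines the underlying Hidden Markov Model. For two-state models, and for ordered models with any given number of states, we prove a dichotomy for almost every parameter. Either the predictor has finite memory and is shared by all nearby models, or it determines every transition and read-out probability. Both cases have positive measure. In the second case the true parameter is the only minimizer of the failure probability, and minimizing the number of wrong guesses gives a strongly consistent estimator.

## 1 Introduction

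A Hidden Markov Model (HMM) with binary read-outs can be used to guess the next symbol: one guesses 1 if its conditional probability exceeds $1/2$. Gerencsér and Molnár-Sáska [3] consider the failure probability $W(\theta)$ of this rule when it is computed with a parameter $\theta$ and the data are generated by $\theta^*$. They express the cost of adaptive prediction through the Hessian of $W$ at its minimizer $\theta^*$. Is $\theta^*$ the only minimizer?

One would expect not. For Markov chains of a given order there are only finitely many prediction rules, so $W$ is piecewise constant. Finite memory also results for positive probabilistic automata with an isolated cut-point, see [15]. In binary regression, the maximum score method recovers a coefficient vector up to scale, but it uses a continuously distributed regressor and does not recover the probabilities, see [10]. The identifiability theorems for HMMs start from much richer information: the law of the process in [14], [1], and exact values of the filter in [11].

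We show that the signs alone suffice for almost every model whose predictor has infinite memory (Theorem 6.1). For two states no structural assumption is needed beyond positivity. For more states we assume the likelihood ratio ordering that is customary in the control of HMMs, see [9].

The proof has three steps. The predictor reveals an ordering of all pasts. Overlaps between the branches of the filter turn this ordering into a numerical scale. Finally, an algebraic argument recovers the model from the scale. The density argument in the first step is of the type used in [13]. The second step adapts the construction of approximate arithmetic progressions in [2], and ends with the classical device of magnifying a conjugacy at a point of differentiability, cf. [19].

## 2 Hidden Markov Models and the failure probability

Let $(X_n,Y_n)$ be a stationary Hidden Markov process with states $1,\dots,N$, $N\ge2$, and read-outs $0,1$. Its parameter is $\theta=(Q,b)$, where $Q>0$ is the transition matrix and $b^i=P(Y_n=1|X_n=i)\in(0,1)$. Inequalities for vectors and matrices are entrywise, and $\|\cdot\|$ is the sum of the absolute values of the entries. Put

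$$B(1)=\mathrm{diag}(b^i),\quad B(0)=I-B(1),\quad M_y=Q^TB(y),\quad d_i=\frac{b^i}{1-b^i}.$$

A *past* is a sequence $\omega=(\omega_1,\omega_2,\dots)\in\Omega=\{0,1\}^{\mathbb N}$, with the most recent observation first. The all-zero past is $\bar0$. For a word $w=w_1\dots w_n$ let $M_w=M_{w_1}\cdots M_{w_n}$, and let $[w]$ be the cylinder of pasts $w\omega$ beginning with $w$. A word of even length is called *even*.

Positive matrices contract Hilbert's projective metric, and the contraction persists under small complex perturbations. This gives the following standard result, see [8], [17], [4].

**Proposition 2.1** *Let $A_0,A_1$ be positive square matrices depending real-analytically on $\theta$, and let $x$ be a probability vector. The normalized vectors $A_{\omega_1}\cdots A_{\omega_n}x$ converge exponentially fast to a limit independent of $x$, uniformly in $x,\omega$ and locally uniformly in $\theta$. Locally, the limit is a real-analytic function of $\theta$ with values in a Banach space of Hölder functions on $\Omega$.*

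For $A_y=M_y$ the limit is the predictive filter $p(\omega)=p_\theta(\omega)$. It satisfies the Baum equation $p(w\omega)=M_wp(\omega)/\|M_wp(\omega)\|$. Define

$$h_\theta(\omega)=2b^Tp_\theta(\omega)-1,\qquad \hat y_\theta(\omega)=1\{h_\theta(\omega)>0\}.$$

With $\omega=(Y_{-1},Y_{-2},\dots)$, the failure probability is $W(\theta)=P_{\theta^*}(\hat y_\theta(\omega)\ne Y_0)$. Conditioning on $\omega$ gives

$$W(\theta)-W(\theta^*)=E_{\theta^*}\big(|h_{\theta^*}|\,1\{\hat y_\theta\ne\hat y_{\theta^*}\}\big).$$

The functions $h_\theta$ are continuous and every cylinder has positive probability. Hence every minimizer $\theta$ of $W$ satisfies

$$h_\theta(\omega)h_{\theta^*}(\omega)\ge0\quad\text{for all }\omega\in\Omega. \tag{1}$$

**Definition 2.1** *A model is ordered if $b^1<\dots<b^N$, $\det Q\ne0$ and, in case $N\ge3$, all $2\times2$ minors of $Q$ are positive. The set of ordered $N$-state models is denoted by $\Theta_N$.*

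The set $\Theta_N$ is open in $\mathbb R^{N^2}$, and "almost every" refers to Lebesgue measure. Up to relabeling the states, $\Theta_2$ omits only models with independent read-outs. For any $N$, an irreducible continuous-time birth and death chain sampled at equal time intervals has an admissible $Q$, see [7].

**Definition 2.2** *A tie of the model $\theta$ is a past $\omega$ with $h_\theta(\omega)=0$. The predictor has finite memory if $\hat y_\theta$ depends on finitely many coordinates of $\omega$.*

The models having a tie form a closed subset of $\Theta_N$.

## 3 The filter on long cylinders

Fix $\theta\in\Theta_N$. For vectors $x,x'$ let $x\wedge x'$ have the coordinates $x_ix'_j-x_jx'_i$, $i<j$. For $x>0$, the inequality $x\wedge x'>0$ means that $x'_i/x_i$ is strictly increasing. Let $\wedge^2M$ be the matrix of $2\times2$ minors of $M$. The matrices $\wedge^2M_0,\wedge^2M_1$ are both positive or both negative, so $\wedge^2M_w>0$ for non-empty even $w$.

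Let $\mathcal F$ be the class of functions $f(\omega)=lp(\omega)/ap(\omega)$, where $a,l$ are row vectors with $a>0$ and $a\wedge l>0$. It contains $h_\theta$. By the Cauchy–Binet formula,

$$f(w\eta)-f(w\omega)=\frac{(a\wedge l)(\wedge^2M_w)(p(\omega)\wedge p(\eta))}{(aM_wp(\omega))\,(aM_wp(\eta))}. \tag{2}$$

Write $\mathrm{osc}_wf=\max_{[w]}f-\min_{[w]}f$ and

$$r_w=\|\wedge^2M_w\|/\|M_w\|^2 .$$

For non-empty $w$, every entry of $M_w$ is comparable to $\|M_w\|$, and the same holds in absolute value for $\wedge^2M_w$. Moreover $B(0)p\wedge B(1)p>0$, so the coordinates of $p(0\omega)\wedge p(1\omega)$ are non-zero and of one sign. Using (2) we obtain

$$r_{vw}\asymp r_vr_w,\qquad \mathrm{osc}_wf\asymp r_w, \tag{3}$$

with constants independent of the words. In particular $r_w\ge ce^{-C|w|}$, and by continuity of $f$ we have $\max_{|w|=n}r_w\to0$.

Let $u$ be the word $00$. Let $a_0$ and $\xi$ be positive left eigenvectors of $M_u$ and $\wedge^2M_u$, with eigenvalues $\mu$ and $\nu$. The right Perron vector of $M_u$ is $p(\bar0)$. Define

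$$l_0x=\xi(p(\bar0)\wedge x),\qquad \psi(\omega)=\frac{l_0p(\omega)}{a_0p(\omega)},\qquad\lambda=\frac{\nu}{\mu^2}.$$

Then $l_0\neq0$, $l_0p(\bar0)=0$ and $l_0M_u=(\nu/\mu)l_0$. Thus $a_0\wedge l_0$ is a left eigenvector of $\wedge^2M_u$ with eigenvalue $\nu$, and so is a multiple of $\xi$. Evaluating at $p(\bar0)\wedge x$ shows that the factor is $a_0p(\bar0)>0$. Hence $\psi\in\mathcal F$. We scale $\xi$ so that $\max\psi-\min\psi=1$. Then

$$\psi(\bar0)=0,\qquad|\psi|\le1,\qquad\psi(u\omega)=\lambda\psi(\omega), \tag{4}$$

and $0<\lambda<1$ by continuity at $\bar0$.

**Lemma 3.1** *Let $f\in\mathcal F$. For even words $v$ there are positive numbers $\alpha_f(v)\asymp r_v$ such that*

$$f(vu^k\omega)=f(v\bar0)+\alpha_f(v)\lambda^k\big(\psi(\omega)+o(1)\big)$$

*as $k\to\infty$, uniformly in $v$ and $\omega$.*

**Proof:** The row vectors $(a\wedge l)(\wedge^2M_v)$ and $aM_v$ are positive. By the Perron–Frobenius theorem, uniformly in $v$,

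$$(a\wedge l)(\wedge^2M_{vu^k})=c_v\nu^k(\xi+o(1)),\qquad aM_{vu^k}=c'_v\mu^k(a_0+o(1)),$$

where $c_v\asymp\|\wedge^2M_v\|$ and $c_v'\asymp\|M_v\|$. Insert this in (2), applied to the pasts $\bar0$ and $\omega$. ∎

The growth rate of the total oscillation is

$$\gamma(\theta)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}r_w,$$

where the limit exists by (3).

**Lemma 3.2** *Almost every $\theta\in\Theta_N$ has the following properties.*

- (G1) *$\gamma(\theta)\ne0$.*
- (G2) *$\psi(v\bar0)\ne\psi(v'\bar0)$ for distinct words $v,v'$ of equal length.*
- (G3) *The numbers $d_i$ are multiplicatively independent, and $Q^{-1}$ has no zero entry.*

**Proof:** Property (G3) excludes countably many hypersurfaces. For the other two, fix $Q$ and let $b$ range over the connected open set of increasing vectors. Up to a common positive normalizing factor, the values of $\psi$ are analytic in $b$.

The function $\gamma$ is analytic too. Let $e(\omega)$ be the limit in Proposition 2.1 for the positive matrices $\pm\wedge^2M_y$, and put

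$$\phi(y\omega)=\log\frac{\|(\wedge^2M_y)e(\omega)\|}{\|M_yp(\omega)\|^2}.$$

The sum of $\phi$ over the first $|w|$ shifts of $w\omega$ is $\log r_w+O(1)$. Thus $\gamma$ is the topological pressure of $\phi$, and pressure is real-analytic on spaces of Hölder functions, see [16, Chapter 5].

By analyticity and Fubini's theorem, it is enough to find one $b$ satisfying (G1) and (G2). Take $d_{i+1}/d_i>(\min Q_{jk})^{-2}$ for all $i$. All coordinates of the filter lie between $\min Q_{jk}$ and 1, so

$$B(0)p(\omega)\wedge B(1)p(\eta)>0\quad\text{for all }\omega,\eta.$$

By (2) and compactness, for each $w$ the difference $\psi(w1\eta)-\psi(w0\omega)$ has constant sign and modulus at least $cr_w$. Let $I_w$ be the convex hull of $\psi([w])$. Then $I_{w0}$ and $I_{w1}$ are separated by a gap of length at least $c'|I_w|$. This gives (G2). It also gives $\sum_{|w|=n}|I_w|\le(1-c')^n$, so $\gamma<0$. ∎

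## 4 The ordering revealed by the predictor

We next introduce a deformation of the model that moves the decision threshold and leaves $\psi$ unchanged. For $s\in\mathbb R$ let $g_s$ be the positive left eigenvector of $M_0+e^sM_1$ with $\|g_s\|=N$, and let $\rho_s$ be its eigenvalue. With $A_s=\mathrm{diag}(g_s)$ put

$$M_y^{(s)}=e^{sy}\rho_s^{-1}A_sM_yA_s^{-1}. \tag{5}$$

The columns of $M_0^{(s)}+M_1^{(s)}$ sum to 1, and $M_1^{(s)}=M_0^{(s)}\mathrm{diag}(e^sd_i)$. Positive diagonal factors preserve the signs of minors. Hence (5) defines an ordered model $\theta_s$, the *tilt* of $\theta$, with odds $e^sd_i$.

By uniqueness of the Perron vector, $\theta_s$ is the only model with matrices $ce^{sy}AM_yA^{-1}$, where $c>0$ and $A$ is positive diagonal. Thus tilting is an analytic flow, and $(\theta,s)\mapsto\theta_s$ is a diffeomorphism of $\{d_1=1\}\times\mathbb R$ onto $\Theta_N$. In particular, a Borel set that meets every orbit in a null set is null.

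The filter $p_{\theta_s}$ is proportional to $A_sp_\theta$. The vectors $a_0,l_0$ become positive multiples of $a_0A_s^{-1},l_0A_s^{-1}$, and the $r_w$ change by bounded factors. So $\psi$ and $\gamma$ are constant along orbits.

**Lemma 4.1** *We have $\frac{\partial}{\partial s}h_{\theta_s}(\omega)>0$ for all $s$ and $\omega$.*

**Proof:** By the flow property we may take $s=0$. We have

$$\frac{1+h_{\theta_s}(\omega)}{1-h_{\theta_s}(\omega)}=e^s\,\frac{g_sM_1p(\omega)}{g_sM_0p(\omega)}.$$

Since $g_0=(1,\dots,1)$, the logarithmic derivative at $0$ is $1+\dot gx$, where $x=p(1\omega)-p(0\omega)$. Differentiating the eigenvector equation gives $\dot g(I-Q^T)=b^T-\dot\rho g_0$. The coordinates of $x$ sum to zero, and therefore

$$\dot gx=\sum_{k\ge0}b^T(Q^T)^kx .$$

If the $2\times2$ minors of $Q$ are positive, then $(Q^T)^kp(0\omega)\wedge(Q^T)^kp(1\omega)>0$. As $b$ is increasing, every term is then positive. In the remaining case $N=2$ and $\det Q<0$, and the sum is $b^Tx/(1-\det Q)>-1$. ∎

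**Lemma 4.2** *Almost every $\theta\in\Theta_N$ having a tie satisfies $\gamma(\theta)>0$.*

**Proof:** Consider an orbit with $\gamma<0$, and let $s$ range over a compact interval. On it, $\partial h_{\theta_s}/\partial s\ge c>0$ and $\mathrm{osc}_wh_{\theta_s}\le Cr_w$. If $\theta_s$ has a tie in $[w]$, then $|h_{\theta_s}(w\bar0)|\le Cr_w$. This confines $s$ to an interval of length $2Cr_w/c$. The sum of these lengths over $|w|=n$ tends to zero. Together with (G1) this proves the lemma. ∎

The position of the threshold relative to the cylinder $[w]$ is

$$z_\theta(w)=-h_\theta(w\bar0)/\mathrm{osc}_wh_\theta .$$

**Lemma 4.3** *For almost every $\theta\in\Theta_N$ having a tie, and for every $k$, the set $\{z_\theta(vu^k): v\text{ even}\}$ is dense in $\mathbb R$.*

**Proof:** Fix $k$ and an open interval $O$ with rational endpoints. Let $Z$ be the closed set of models that have a tie and satisfy $z_\theta(vu^k)\notin O$ for all even $v$. It suffices to prove that $Z$ is null.

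Let $\theta\in Z$ have the tie $\omega$. For even $n\to\infty$ put $w=\omega_1\dots\omega_nu^k$ and $r=\mathrm{osc}_wh_\theta$. Then $r\to0$, and by (3)

$$|h_\theta(w\bar0)|\le\mathrm{osc}_{\omega_1\dots\omega_n}h_\theta\le C_kr .$$

So $z_\theta(w)$ stays bounded. Let $c>0$ be the derivative of $h_{\theta_s}(\omega)$ at $s=0$. This derivative is jointly continuous in $(s,\omega)$, hence

$$h_{\theta_{rt}}(w\eta)=h_\theta(w\eta)+crt+o(r)$$

uniformly in $\eta$ and in bounded $t$. It follows that

$$z_{\theta_{rt}}(w)=z_\theta(w)-ct+o(1).$$

For large $n$, this number belongs to $O$ for all $t$ in an interval of fixed length, lying in a fixed bounded range. Therefore $0$ is not a density point of $\{s:\theta_s\in Z\}$. This holds for every $\theta\in Z$, so by Lebesgue's density theorem $Z$ meets every orbit in a null set. ∎

From now on, objects belonging to a second ordered model $\tilde\theta$ carry a tilde.

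**Proposition 4.1** *Let $\theta$ satisfy the conclusion of Lemma 4.3, and let $\tilde\theta$ be any ordered model with $h_\theta h_{\tilde\theta}\ge0$ on $\Omega$. Then the two models have a common tie, and*

$$\psi(\omega)<\psi(\eta)\quad\text{implies}\quad\tilde\psi(\omega)\le\tilde\psi(\eta). \tag{6}$$

**Proof:** Let $\psi(\omega)<z<\psi(\eta)$. Choose even words $w_k=v_ku^k$ with $z_\theta(w_k)\to z$. By Lemma 3.1, $h_\theta(w_k\,\cdot)/\mathrm{osc}_{w_k}h_\theta$ converges uniformly to $\psi-z$. For large $k$ we get $h_\theta(w_k\omega)<0<h_\theta(w_k\eta)$, and hence

$$h_{\tilde\theta}(w_k\omega)\le0\le h_{\tilde\theta}(w_k\eta).$$

Lemma 3.1 for $\tilde\theta$ now gives $\tilde\psi(\eta)-\tilde\psi(\omega)+o(1)\ge0$, which is (6). The oscillations of both functions on $[w_k]$ tend to zero, so any limit point of $w_k\omega$ is a common tie. ∎

## 5 Recovering the model from the ordering

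If the branches of the filter are separated, an ordering carries little information, since it can simply be the lexicographic one. If $\gamma>0$, the branches must overlap. The next lemma finds long rows of almost exact translates of $\psi$.

**Lemma 5.1** *Assume $\gamma(\theta)>0$ and (G2). For all $\delta,\varepsilon>0$ and integers $m,K\ge1$ there are even words $w_0,\dots,w_m$ ending in $u^K$, an increasing affine map $T$, and numbers $\tau_i$ such that*

$$\lambda\delta\le\tau_{i+1}-\tau_i\le\delta,\qquad\max_{i,\omega}|T\psi(w_i\omega)-\psi(\omega)-\tau_i|<\varepsilon .$$

**Proof:** First let $m=1$. Put $\alpha_v=\alpha_\psi(v)$ and $\beta_v=\psi(v\bar0)\in[-1,1]$. Sort the words of even length $n$ by the value of $j=\lfloor n\log\alpha_v\rfloor$. By (3) there are $O(n^2)$ such values. For each $j$, sort further by the cell containing $\beta_v$ in a grid of mesh $e^{j/n}/n$.

If every class contained at most one word, each $j$ would contribute $O(n)$ to $\sum_v\alpha_v$. The sum would then be $O(n^3)$, which contradicts $\gamma>0$ for large $n$. Using (G2), we obtain pairs $v,v'$ such that, as $n\to\infty$,

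$$\alpha_{v'}/\alpha_v\to1,\qquad0<(\beta_{v'}-\beta_v)/\alpha_v\le1/n .$$

Choose $k$ so that $\tau_1=(\beta_{v'}-\beta_v)/(\alpha_v\lambda^k)$ belongs to $[\lambda\delta,\delta]$. Then $k\to\infty$. By Lemma 3.1, for large $n$ we may take

$$w_0=vu^k,\quad w_1=v'u^k,\quad\tau_0=0,\quad T(x)=(x-\beta_v)/(\alpha_v\lambda^k).$$

Now suppose that $w_0,\dots,w_m$ and $T$ have been constructed, and let $t$ be the slope of $T$. Apply the case $m=1$ with step $\delta/t$ and accuracy $\varepsilon'$. It gives words $w,w'$, a map $T_1$ and shifts $0,\tau$. Take the words

$$ww_0,\ \dots,\ ww_m,\ w'w_m,$$

the map $T\circ T_1$, and the additional shift $\tau_{m+1}=\tau_m+t\tau$. The maximal error grows by at most $t\varepsilon'$, so it stays below $\varepsilon$ if $\varepsilon'$ is small. ∎

**Proposition 5.1** *Assume $\gamma(\theta)>0$ and (G2). If an ordered model $\tilde\theta$ satisfies (6), then $\tilde\psi=\psi$.*

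**Proof:** Let $\delta\to0$. All constants below are independent of $\delta$, and all $o(1)$ terms are uniform. Apply Lemma 5.1 with $\varepsilon=\lambda\delta/3$ and $K\ge1/\delta$. Taking $m$ large and adding a constant to $T$, we may assume $\tau_0<-10$ and $\tau_m>10$. For $|\tau|\le10$ put $w(\tau)=w_i$, where $\tau_i\le\tau<\tau_{i+1}$. Then

$$|T\psi(w(\tau)\omega)-\psi(\omega)-\tau|<2\delta .$$

Apply Lemma 3.1 to $\tilde\theta$ and $\tilde\psi$. For a suitable increasing affine map $\tilde T$, the function $F(\tau,\omega)=\tilde T\tilde\psi(w(\tau)\omega)$ satisfies

$$F(\tau,\omega)=\Phi(\tau)+\alpha(\tau)\big(\tilde\psi(\omega)+o(1)\big), \tag{7}$$

where $\Phi(\tau)=F(\tau,\bar0)$, $\alpha(\tau)>0$, $\Phi(0)=0$ and $\alpha(0)=1$. By (6),

$$\psi(\omega)+\tau+4\delta\le\psi(\eta)+\sigma\quad\text{implies}\quad F(\tau,\omega)\le F(\sigma,\eta). \tag{8}$$

Since $2\varepsilon<\lambda\delta$, the values $\psi(w_i\bar0)$ strictly increase with $i$. Hence $\Phi$ is nondecreasing, again by (6).

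We first bound $\alpha$, $1/\alpha$ and $\Phi$. Let $\psi$ attain its minimum at $\omega_-$ and its maximum at $\omega_+$. By (4), $\psi$ takes infinitely many values. So there are a cylinder $[v]$ and $c>0$ such that

$$\psi(\omega_-)+2c\le\psi\le\psi(\omega_+)-2c\quad\text{on }[v].$$

If $|\tau-\sigma|\le c$ and $4\delta\le c$, then (8) gives

$$F(\sigma,\omega_-)\le F(\tau,\omega)\le F(\sigma,\omega_+)\quad\text{for }\omega\in[v].$$

By (3), $\mathrm{osc}_v\tilde\psi>0$. For small $\delta$ it follows from (7) that

$$\alpha(\tau)\le C\alpha(\sigma),\qquad|\Phi(\tau)-\Phi(\sigma)|\le2\alpha(\tau)+2\alpha(\sigma).$$

Moving from $0$ in steps of length at most $c$, we see that $\alpha$, $1/\alpha$ and $|\Phi|$ are bounded on $[-10,10]$.

Next we average over the translates. For $|\tau|\le5$, comparison with the past $\bar0$ in (8) gives

$$\Phi(\tau+\psi(\omega)-4\delta)\le F(\tau,\omega)\le\Phi(\tau+\psi(\omega)+4\delta). \tag{9}$$

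Fix a smooth $\chi\ge0$, supported in $[-5,5]$ and equal to 1 on $[-3,3]$. Put

$$\Psi_\delta(z)=\int\chi(\tau)\Phi(\tau+z)\,d\tau=\int\chi(\tau-z)\Phi(\tau)\,d\tau,\qquad|z|\le2 .$$

These functions are bounded in $C^2$. By (9) at $\tau=0$ and by (7),

$$\Psi_\delta'(0)=\int\chi\,d\Phi\ge\Phi(2)-\Phi(-2)\ge1-o(1).$$

Integrating (9) against $\chi$ and using (7), we get

$$\Psi_\delta(\psi(\omega))=\Psi_\delta(0)+\bar\alpha_\delta\tilde\psi(\omega)+o(1),\qquad\bar\alpha_\delta=\int\chi\alpha\,d\tau\asymp1 .$$

By the Arzelà–Ascoli theorem, $(\Psi_\delta-\Psi_\delta(0))/\bar\alpha_\delta$ converges in $C^1$ along a subsequence. The limit $\Psi$ satisfies

$$\tilde\psi=\Psi\circ\psi,\qquad\Psi(0)=0,\qquad\Psi'(0)>0 .$$

Finally, evaluate this identity at $u^k\omega$. By (4),

$$\tilde\lambda^k\tilde\psi(\omega)=\Psi(\lambda^k\psi(\omega))=\lambda^k\big(\Psi'(0)\psi(\omega)+o(1)\big)$$

uniformly as $k\to\infty$. Dividing each side by its oscillation over $\Omega$ gives $\tilde\psi=\psi$. ∎

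The last step uses the following facts on complex algebraic groups, see [6]. A Zariski closed subsemigroup is a subgroup, and homomorphic images are closed. The group $PGL_N$ is connected and simple. Its algebraic automorphisms are $g\mapsto CgC^{-1}$ and, for $N\ge3$, also $g\mapsto Cg^{-T}C^{-1}$.

**Proposition 5.2** *Let $\theta\in\Theta_N$ satisfy (G3). Let $\tilde\theta\in\Theta_{\tilde N}$ with $\tilde N\le N$, and assume $\tilde\psi=\psi$. Then $\tilde N=N$ and $\tilde\theta=\theta_s$ for some $s$.*

**Proof:** Let $G\subset PGL_N\times PGL_{\tilde N}$ be the Zariski closure of the pairs $(M_w,\tilde M_w)$. It is a group.

Its first projection is onto. Indeed, the preimage in $GL_N$ of this projection contains $M_0^{-1}M_1=\mathrm{diag}(d_i)$. By multiplicative independence it contains all invertible diagonal matrices, and hence also $Q^T$. With $E_{ij}$ denoting the matrix units, its Lie algebra contains $Q^TE_{11}Q^{-T}$, which has no zero entry. The Lie algebra contains the diagonal matrices and is invariant under diagonal conjugations, so it contains every $E_{ij}$.

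Put $x=p(\bar0)$ and $\tilde x=\tilde p(\bar0)$, and consider the bilinear form of rank two

$$R(x_1,x_2)=(l_0x_1)(\tilde a_0x_2)-(a_0x_1)(\tilde l_0x_2).$$

The equalities $\psi(w\bar0)=\tilde\psi(w\bar0)$ imply

$$R(gx,\tilde g\tilde x)=0\quad\text{for all }(g,\tilde g)\in G. \tag{10}$$

The subgroup $\{g:(g,1)\in G\}$ is normal in $PGL_N$. It is proper by (10), because $R(\cdot,\tilde x)=(\tilde a_0\tilde x)l_0\ne0$. Hence it is trivial, and the second projection is injective. It follows that

$$N^2-1\le\dim G\le\tilde N^2-1 .$$

So $\tilde N=N$ and the second projection is an isomorphism. By simplicity the first one is an isomorphism too. Thus $G$ is the graph of an algebraic automorphism.

Suppose that $N\ge3$ and $\tilde g=Cg^{-T}C^{-1}$. Write $R(x_1,Cx_2)=x_2^TLx_1$, where $L$ has rank two, and put $x'=C^{-1}\tilde x$. Then (10) reads

$$\mathrm{Tr}\big(L\,gxx'^Tg^{-1}\big)=0\quad\text{for all }g.$$

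The span of the conjugates of a non-scalar matrix contains all matrices of trace zero. So $L$ is scalar, which contradicts its rank.

Therefore $\tilde M_y=c_yCM_yC^{-1}$. Comparing the eigenvalues of largest modulus gives $c_y>0$. Next,

$$\mathrm{diag}(\tilde d_i)=(c_1/c_0)\,C\,\mathrm{diag}(d_i)\,C^{-1}.$$

Both sequences of odds are strictly increasing, so $\tilde d_i=(c_1/c_0)d_i$ and $C$ is diagonal. Since $M_0$ and $\tilde M_0$ are positive, the diagonal of $C$ can be taken positive. Hence $\tilde\theta=\theta_s$ with $e^s=c_1/c_0$. ∎

## 6 Identification and estimation from binary predictions

We can now answer the question of the introduction.

**Theorem 6.1** *Let $N\ge2$.*

*(a) If $\theta^*\in\Theta_N$ has no tie, then its predictor has finite memory, and $W$ is constant in a neighbourhood of $\theta^*$.*

*(b) For almost every $\theta^*\in\Theta_N$ having a tie, the predictor does not have finite memory, and*

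$$W(\theta)>W(\theta^*)$$

*for every ordered model $\theta\ne\theta^*$ with at most $N$ states.*

**Proof:** In case (a), $|h_{\theta^*}|$ is bounded away from zero. Both claims follow from Proposition 2.1.

In case (b), we may assume that $\theta^*$ satisfies the conclusions of Lemmas 3.2, 4.2 and 4.3. As shown in the proof of Proposition 4.1, $h_{\theta^*}$ takes both signs on arbitrarily long cylinders. So the memory is not finite.

Let $\theta$ be an ordered minimizer with at most $N$ states. By (1) and Propositions 4.1, 5.1 and 5.2, we have $\theta=\theta^*_s$ for some $s$, and the two models have a common tie $\omega$. By Lemma 4.1, the function $s\mapsto h_{\theta^*_s}(\omega)$ is strictly increasing. Hence $s=0$. ∎

The null set in (b) concerns only $\theta^*$: no genericity is required of the competitor. Case (a) occurs, for example, when all $b^i>1/2$. The next result shows that case (b) has positive measure. The volume argument is borrowed from the theory of self-affine sets, cf. [18].

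**Proposition 6.1** *Let $\theta\in\Theta_N$ and $\kappa=\min\{b^1/b^N,(1-b^N)/(1-b^1)\}$. If $|\det Q|\,\kappa^N>1/2$ and $h_\theta$ takes both signs, then $\theta$ has a tie. For every $N$, these conditions define a non-empty open subset of $\Theta_N$.*

**Proof:** The set $\Lambda=p(\Omega)$ is the attractor of the maps $H_y(x)=M_yx/\|M_yx\|$ of the open simplex. These maps are injective and contract Hilbert's metric. The modulus of their Jacobian is

$$|\det M_y|/\|M_yx\|^N\ge|\det Q|\,\kappa^N>1/2 .$$

Suppose that $H_0\Lambda$ and $H_1\Lambda$ are disjoint. Then a small Hilbert neighbourhood $U$ of $\Lambda$ contains the disjoint sets $H_0U$ and $H_1U$, each with more than half of its volume. This is impossible.

The attractor of two contractions is connected if its two images intersect, see [5]. So the affine function $2b^Tx-1$, which takes both signs on $\Lambda$, vanishes somewhere on $\Lambda$.

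The conditions are open. To satisfy them, take a birth and death matrix $Q$ close to $I$, and an increasing $b$ close to $(1/2,\dots,1/2)$ with $P_\theta(Y_0=1)=1/2$. Then $h_\theta$ is non-constant and has mean zero, so it takes both signs. ∎

For two states the criterion is explicit. Let $J$ be the convex hull of $\Lambda$.

**Corollary 6.1** *For almost every $\theta^*\in\Theta_2$ the following are equivalent.*

*(i) Up to relabeling, $\theta^*$ is the only minimizer of $W$ among all two-state models with positive probabilities.*

*(ii) The optimal predictor is not constant, and $H_0J\cap H_1J\ne\emptyset$.*

**Proof:** Under (ii), $J=H_0J\cup H_1J$. So $\Lambda=J$, there is a tie, and Theorem 6.1(b) applies. The two-state models that cannot be ordered have constant predictors. They are not optimal, since $h_{\theta^*}$ takes both signs.

Conversely, (i) forces a tie by Theorem 6.1(a). For almost every such $\theta^*$, the predictor is not constant and $\gamma>0$. If $H_0J$ and $H_1J$ were disjoint, the gap argument in Lemma 3.2 would give $\gamma<0$. ∎

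As an example, take the symmetric chain with switching probability $q<1/2$, observed with error probability $\varepsilon<1/2$. Put $t=(1-\varepsilon)/\varepsilon$ and $f(x)=(q+(1-q)x)/(1-q+qx)$. In terms of odds, $H_0(x)=f(x/t)$, $H_1(x)=f(tx)$ and $J=[1/x_*,x_*]$, where $x_*$ is the positive fixed point of $H_1$. The interiors of the two images meet exactly when $x_*>t$. This means $f(t^2)>t$, or

$$q<\varepsilon(1-\varepsilon).$$

Thus (i) holds for almost every model near such a symmetric one. The same boundary governs the optimality of symbol-by-symbol filtering, see [12].

Uniqueness leads to an estimator that uses only the count of wrong guesses. Let $\hat y_n(\theta)$ be the guess for $Y_n$ computed from $Y_1,\dots,Y_{n-1}$ by the Baum equation, with any fixed initial probability vector.

**Theorem 6.2** *Let $\theta^*$ satisfy the conclusion of Theorem 6.1(b), and let $D\subset\Theta_N$ be a compact set containing $\theta^*$. If $\hat\theta_n$ minimizes*

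$$V_n(\theta)=\frac1n\sum_{k=1}^n1\{\hat y_k(\theta)\ne Y_k\}$$

*over $D$, then $\hat\theta_n\to\theta^*$ with probability 1.*

**Proof:** We first show that $P_{\theta^*}(h_\theta=0)=0$ for every $\theta\in\Theta_N$. By (3) there is an $m$ such that $\mathrm{osc}_{wv}h_\theta<\frac12\mathrm{osc}_wh_\theta$ for all $w$ and all $v$ of length $m$. At some point of $[w]$ we have $|h_\theta|\ge\frac12\mathrm{osc}_wh_\theta$. The cylinder $[wv]$ containing that point contains no tie. Its conditional probability given $[w]$ is at least $c^m$, where $c$ is the smallest true read-out probability. So the ties have probability at most $(1-c^m)^j$ for every $j$.

Given $\theta\in D$ and $\varepsilon>0$, choose $t>0$ with $P_{\theta^*}(|h_\theta|\le t)<\varepsilon$. Write $\omega^k=(Y_{k-1},Y_{k-2},\dots)$. By Proposition 2.1 there are a neighbourhood $U$ of $\theta$ and a $k_0$ such that, for $\theta'\in U$ and $k\ge k_0$,

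$$\hat y_k(\theta')=\hat y_{\theta'}(\omega^k)=\hat y_\theta(\omega^k)\quad\text{unless }|h_\theta(\omega^k)|\le t .$$

Thus $|W-W(\theta)|<\varepsilon$ on $U$. By the ergodic theorem, with probability 1,

$$\limsup_{n\to\infty}\ \sup_{\theta'\in U}|V_n(\theta')-W(\theta)|\le\varepsilon .$$

So $W$ is continuous, and covering $D$ by finitely many such neighbourhoods shows that $V_n\to W$ uniformly on $D$ with probability 1. Since $\theta^*$ is the only minimizer of $W$ on $D$, the claim follows. ∎

**Remark 6.1** The null set in Theorem 6.1(b) cannot be omitted. Let $N=2$, $\det Q>0$ and $H_0J\cap H_1J=\emptyset$. Then $h_\theta$ is strictly increasing in the lexicographic order. Tilting preserves these conditions and can make any given past $\omega$ a tie, since $h_{\theta_s}\to\pm1$ as $s\to\pm\infty$. By Lemma 4.1, the nearby models with the tie $\omega$ form a hypersurface, and they all have the same predictor.

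**Remark 6.2** The bound on the number of states cannot be omitted either. Let $\theta^*\in\Theta_2$ have a tie and $\det Q>0$. The matrices by which $M_0,M_1$ act on $(x_1^2,x_1x_2,x_2^2)$ are positive and invertible, and have positive $2\times2$ minors. Normalizing them as in (5) gives an ordered three-state model for each $s$, with odds $e^s(d_1^2,d_1d_2,d_2^2)$. Its function $h$ is strictly increasing in the odds of the original filter. For one value of $s$ it vanishes at the tie of $\theta^*$, and then the two predictors coincide.

For $N\ge3$, our proof uses the ordering of both the true model and its competitors. We do not know whether Theorem 6.1 holds for unordered models. The rate of convergence in Theorem 6.2 is also open.

## References

[1] E.S. Allman, C. Matias, and J.A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

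[2] J.M. Fraser, A.M. Henderson, E.J. Olson, and J.C. Robinson. On the Assouad dimension of self-similar sets with overlaps. *Advances in Mathematics*, 273:188–214, 2015.

[3] L. Gerencsér and G. Molnár-Sáska. Adaptive encoding and prediction of Hidden Markov processes. In *Proceedings of the European Control Conference, Cambridge*, 2003.

[4] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory*, 52:5251–5266, 2006.

[5] M. Hata. On the structure of self-similar sets. *Japan J. Appl. Math.*, 2:381–414, 1985.

[6] J.E. Humphreys. *Linear Algebraic Groups*. Springer, 1975.

[7] S. Karlin and J. McGregor. Coincidence properties of birth and death processes. *Pacific J. Math.*, 9:1109–1140, 1959.

[8] F. LeGland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. *Mathematics of Control, Signals and Systems*, 13:63–93, 2000.

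[9] W.S. Lovejoy. Some monotonicity results for partially observed Markov decision processes. *Operations Research*, 35:736–743, 1987.

[10] C.F. Manski. Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. *Journal of Econometrics*, 27:313–333, 1985.

[11] R. Mattila, C.R. Rojas, V. Krishnamurthy, and B. Wahlberg. Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems. arXiv:2001.11809, 2020.

[12] E. Ordentlich and T. Weissman. On the optimality of symbol-by-symbol filtering and denoising. *IEEE Trans. Inform. Theory*, 52:19–40, 2006.

[13] Y. Peres, K. Simon, and B. Solomyak. Self-similar sets of zero Hausdorff measure and positive packing measure. *Israel J. Math.*, 117:353–379, 2000.

[14] T. Petrie. Probabilistic functions of finite state Markov chains. *Ann. Math. Stat.*, 40:97–115, 1969.

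[15] M.O. Rabin. Probabilistic automata. *Information and Control*, 6:230–245, 1963.

[16] D. Ruelle. *Thermodynamic Formalism*. Addison-Wesley, 1978.

[17] D. Ruelle. Analyticity properties of the characteristic exponents of random matrix products. *Advances in Mathematics*, 32:68–80, 1979.

[18] P. Shmerkin and B. Solomyak. Zeros of $\{-1,0,1\}$ power series and connectedness loci for self-affine sets. *Experimental Mathematics*, 15:499–511, 2006.

[19] D. Sullivan. Quasiconformal homeomorphisms in dynamics, topology, and geometry. In *Proceedings of the International Congress of Mathematicians, Berkeley*, pages 1216–1228, 1986.
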